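# A Maximum Principle for Normal Demand, and a Lower Bound for a Single Good

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morand, Reffett and Tarafdar show that a good is normal when utility is supermodular and concave in the remaining goods. We ask how far these hypotheses can be weakened when goods are sold under increasing block tariffs and utility is $C^1$ with positive marginal utilities. All goods are normal under all such tariffs if and only if a maximum principle holds: when a bundle is enlarged, the largest proportional fall in marginal utility occurs at one of the goods added. Convexity of preferences is not assumed, and turns out to follow. For a single good we give a condition that is sufficient, and is also necessary when utility is quasiconcave in the remaining goods. For strictly concave quadratic utility on a cube, normality of all $n$ goods can be decided by $n$ linear programs, while normality of one given good is coNP-complete. The hardness persists at linear prices, and with only one negative cross partial derivative.

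## 1 Introduction

The link between complementarity and normal demand goes back at least to Chipman [5], who derived positive income effects from strong concavity and positive cross partial derivatives. Quah [17] removed the smoothness and interiority assumptions, and showed that a given good is normal if utility is supermodular and concave in the *other* goods. Morand, Reffett and Tarafdar ([12], Theorem 15) use their nonsmooth envelope theorem to prove, under the same hypotheses, that demand for the good ascends with income in the strong set order and descends with its own price. Their leading example ([12], Section 4.1) is a consumer who faces increasing block prices.

Several lines of work go beyond these sufficient conditions. For interior demand at linear prices, Alarie, Bronsard and Ouellette [1] and Bilancini and Boncinelli [4] give exact differential tests. Antoniadou [2] and Mirman and Ruble [11] order bundles by their value. Quah's ordinal condition is exact for the much larger family of constraint sets ranked by his flexible set order, and Barthel and Sabarwal [3] develop that approach further. The closest characterization is that of Dziewulski and Quah [6], who describe normality at linear prices by a parallelogram property of convex upper contour sets.

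This paper studies the limits of Theorem 15 of [12] on the budget sets of that example. Throughout, utility is $C^1$ with positive marginal utilities on a box or an orthant. There are three main results.

First, we replace supermodularity and partial concavity by one ordinal inequality between marginal utilities, which gives both conclusions of [12] under every convex additive tariff. If utility is quasiconcave in the other goods, the inequality cannot be weakened: any violation makes the good inferior under a tariff with at most three blocks per good (Theorems 8 and 10).

Second, when all goods are to be normal, the inequality reduces to a maximum principle for ordered pairs of bundles. This characterization requires no convexity hypothesis, and it implies that preferences are convex (Theorem 12). It covers nested preferences that fail Quah's ordinal condition.

Third, unless P = NP, no weakening of the hypotheses of [12] is both exact for a single good and checkable in polynomial time. This holds at linear prices, for strictly concave quadratic utilities that violate supermodularity in just one pair of goods (Theorem 15). For strictly concave quadratic utilities, by contrast, the maximum principle can be checked by linear programming (Proposition 13).

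As in [12], the method is to optimize out the other goods and apply a nonsmooth envelope theorem, though we do so for expenditure rather than utility. Some ingredients have precedents elsewhere. With two goods, our inequality is the Spence–Mirrlees condition (Milgrom and Shannon [10]). The maximum principle is a nonlinear analogue of Frostman's principle in potential theory (see [9]), and it resembles the conditions of Federgruen and Groenevelt [7] for greedy allocation of discrete resources. Its quadratic case is closely related to the $n$-step vectors of linear complementarity theory [13, 15].

Section 2 sets up the consumer's program. Section 3 contains the characterizations and the lower bound. Section 4 compares our conditions with earlier ones, and shows why the remaining restrictions are needed.

## 2 Consumer Programs

There are $n\ge2$ goods. The commodity space $X$ is either a box $[0,b]$ with $b\gg0$, or $\mathbb R^n_+$. Subscripts on $u$ denote partial derivatives.

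**Assumption 1:** *$u$ is $C^1$ on a neighborhood of $X$, and $u_j>0$ on $X$ for every $j$.*

A *tariff* is a function $T(c)=\sum_jT_j(c_j)$ in which each $T_j$ is continuous, strictly increasing and zero at the origin. If $X$ is the orthant, we also require each $T_j$ to be unbounded. The tariff is *convex* (*linear*) if each $T_j$ is. A *three-block tariff* is a convex tariff in which each $T_j$ is piecewise linear with at most three pieces.

At income $s\ge0$ the consumer solves
$$V(T,s)=\max\{u(c):c\in X,\ T(c)\le s\}.\tag{2.0.1}$$
Let $C^*(T,s)$ be the set of solutions, and $C_i^*(T,s)$ its projection on good $i$.

**Definition 1** *Good $i$ is normal under $T$ if $C_i^*(T,\cdot)$ is ascending in the strong set order. It is somewhere inferior under $T$ if there are incomes $s<\tilde s$ with $C^*(T,s)=\{x\}$, $C^*(T,\tilde s)=\{y\}$ and $y_i<x_i$.*

For $x,y\in X$ write
$$r_j=r_j(x,y)=\frac{u_j(y)}{u_j(x)},\qquad J=\{j:y_j>x_j\},\qquad I=\{j:y_j<x_j\}.$$

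**Definition 2** *$u$ satisfies the maximum principle (MP) if, whenever $x\le y$ and $x\ne y$,*
$$\min_{j\in J}r_j=\min_{1\le j\le n}r_j.$$

**Definition 3** *$u$ satisfies $(M_i)$ if, whenever $x_i=y_i$ and $u(x)<u(y)$,*
$$\min_{j\in J}r_j\le\max_{j\in I\cup\{i\}}r_j.\tag{2.0.2}$$

Both conditions are ordinal, since a transformation of $u$ with positive derivative multiplies all the $r_j$ by a common factor.

We use two known results. The first is due to Gauvin and Dubeau [8], and is the smooth case of the inclusion in [12], Proposition 9.

**Proposition 4** *Consider a program with $C^1$ data and a real parameter. Suppose its feasible sets are nonempty and uniformly compact near $t$, and the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every solution at $t$. Then the value function is Lipschitz near $t$. If its derivative at $t$ exists, it lies in the closed convex hull of the parameter derivatives of the Lagrangian, taken over all solutions and multipliers.*

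The second is the Bunt–Motzkin theorem [14].

**Proposition 5** *If a closed set $K\subset\mathbb R^k$ is not convex, some point of $\mathbb R^k$ has two distinct nearest points in $K$.*

The ratios $r_j$ enter through the following comparison. Let $Y$ be a *section* of $X$, obtained by fixing the quantities of the goods outside a set $S$. Given strictly convex $C^1$ functions $\Phi_j$, consider
$$\min\Big\{\sum_{j\in S}\Phi_j(c_j):c\in Y,\ u(c)\ge v\Big\}.\tag{2.0.3}$$

**Lemma 6** *If $v<\sup_Yu$, MFCQ holds at every feasible point of (2.0.3). Let $x$ and $y$ be solutions at two such levels, possibly equal, with multipliers $\lambda,\mu\ge0$ on the utility constraint. Then*
$$\lambda u_j(x)\le\Phi_j'(x_j)<\Phi_j'(y_j)\le\mu u_j(y)\qquad(j\in J),\tag{2.0.4}$$
*and the reversed inequalities hold for $j\in I$.*

**Proof.** If a feasible point is the top corner of $Y$, the utility constraint is slack, and any inward direction verifies MFCQ. Otherwise, raise at unit speed one coordinate that is below its upper bound, and move the other coordinates inward slowly enough that $u$ has positive derivative.

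By the Kuhn–Tucker conditions, $\Phi_j'(x_j)-\lambda u_j(x)$ is nonnegative if $x_j$ can be raised, and nonpositive if $x_j$ can be lowered. The same holds at $y$. For $j\in J$, we can raise $x_j$ and lower $y_j$, which gives (2.0.4). The case $j\in I$ is symmetric. ■

## 3 Normality of the Demand Correspondence

Assumption 1 is in force throughout this section.

### 3.1 Sufficiency for One Good

Let $X=[0,b]$ and define the expenditure on the other goods,
$$E(t,v)=\min\Big\{\sum_{j\ne1}T_j(c_j):c\in X,\ c_1=t,\ u(c)\ge v\Big\}.$$
It is finite when $v\le u(t,b_{-1})$, and we set it to $+\infty$ otherwise.

**Lemma 7** *Suppose $(M_1)$ holds and $T_2,\dots,T_n$ are convex. If $v<\tilde v$, then $E(t,\tilde v)-E(t,v)$ is nonincreasing on the interval $\Theta=\{t:u(t,b_{-1})\ge\tilde v\}$.*

**Proof.** For $j\neq1$, $T_j$ is a uniform limit of polynomials that are increasing and strictly convex on $[0,b_j]$: add a small multiple of $c_j^2$ to its Bernstein polynomials. The corresponding values $E$ converge uniformly, so we may assume that these $T_j$ are such polynomials.

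Write $\Theta=[t_0,b_1]$ and fix $t\in(t_0,b_1]$. Let $x,y$ be any solutions at $(t,v)$ and $(t,\tilde v)$, with any multipliers $\lambda,\mu$. We claim that
$$\lambda u_1(x)\le\mu u_1(y).\tag{3.1.1}$$
This is clear if $\lambda=0$. If $\lambda>0$, then $u(x)=v<u(y)$, so $J\ne\emptyset$. Lemma 6 gives $\mu>0$, with $r_j>\lambda/\mu$ on $J$ and $r_j<\lambda/\mu$ on $I$. Thus (2.0.2) forces $r_1>\lambda/\mu$, proving the claim.

By Proposition 4, $E(\cdot,v)$ and $E(\cdot,\tilde v)$ are locally Lipschitz on $(t_0,b_1]$. Their derivatives lie in the closed convex hulls of the numbers $-\lambda u_1(x)$ and $-\mu u_1(y)$, respectively. By (3.1.1), the difference has nonpositive derivative almost everywhere. Finally, both functions are nonincreasing and lower semicontinuous, hence right continuous at $t_0$. ■

**Theorem 8** *Suppose $(M_1)$ holds. Let $T,\tilde T$ be tariffs such that $T_j=\tilde T_j$ is convex for $j\ne1$, and $T_1-\tilde T_1$ is nondecreasing. If $s\le\tilde s$, then $C_1^*(\tilde T,\tilde s)$ dominates $C_1^*(T,s)$ in the strong set order.*

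**Proof.** Both budget sets lie in a common box, so we may take $X=[0,b]$. Put $v=V(T,s)$ and $\tilde v=V(\tilde T,\tilde s)$. Since $\tilde T\le T$, we have $v\le\tilde v$.

The set $C^*(T,s)$ is the set of minimizers of $T$ on $\{u\ge v\}$. Indeed, if $s\ge T(b)$, both sets equal $\{b\}$. If $s<T(b)$, a bundle with $u\ge v$ and $T<s$ could be enlarged to an affordable bundle with $u>v$, so the minimum cost is exactly $s$.

Consequently $C_1^*(T,s)$ is the set of minimizers of $F=T_1+E(\cdot,v)$. Likewise, $C_1^*(\tilde T,\tilde s)$ is the set of minimizers of $\tilde F=\tilde T_1+E(\cdot,\tilde v)$. Suppose $t$ minimizes $F$, $\tilde t$ minimizes $\tilde F$, and $t>\tilde t$. Both points lie in $\Theta$, so Lemma 7 gives
$$0\le\tilde F(t)-\tilde F(\tilde t)\le F(t)-F(\tilde t)\le0.$$
Hence $t$ minimizes $\tilde F$ and $\tilde t$ minimizes $F$. ■

In particular, good 1 is normal under every convex tariff, and its demand descends when its own price schedule rises.

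### 3.2 Necessity for One Good

The next construction turns a violation of (2.0.2) into a tariff.

**Lemma 9** *Suppose the pair $x,y$ violates $(M_1)$, and $u$ is quasiconcave on every section whose free goods are $I\cup J$. Then good 1 is somewhere inferior under a three-block tariff.*

**Proof.** The violation survives a small change in the common value $x_1=y_1$, so we may assume that this quantity can be raised. Choose $\rho$ with
$$\max_{j\in I\cup\{1\}}r_j<\rho<\min_{j\in J}r_j,$$
and choose prices satisfying
$$u_j(x)<\pi_j<\frac{u_j(y)}\rho\quad(j\in J),\qquad \frac{u_j(y)}\rho<\pi_j<u_j(x)\quad(j\in I\cup\{1\}).\tag{3.2.1}$$

For small $t>0$ put $x^t=x+te_1$. Let $T_j^t$ have slope $t$ below $\min(x_j^t,y_j)$, slope $\pi_j$ between $x_j^t$ and $y_j$, and slope $1/t$ above $\max(x_j^t,y_j)$. The middle block is absent when $x_j^t=y_j$. We show that, for small $t$, the bundles $x^t$ and $y$ are the unique demands at incomes $T^t(x^t)$ and $T^t(y)$.

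*Local comparison.* For each $j$, the number $u_j(x)$ lies strictly between the left and right slopes of $T_j^t$ at $x_j^t$, with a margin independent of small $t$. By convexity of $T^t$ and continuity of $\nabla u$, there is a fixed neighborhood $U$ of $x$ on which
$$T^t(w)-T^t(x^t)>u(w)-u(x^t)\qquad(w\ne x^t).$$
Thus no other point of $U$ is demanded at income $T^t(x^t)$.

*Global comparison.* Let $w^t$ be any demand at that income. The incomes are bounded as $t\downarrow0$. The top slopes $1/t$ therefore keep $w^t$ bounded, and force every limit point $w$ to satisfy $w\le x\vee y$. Also $u(w)\ge u(x)$.

Set $w'=w\vee(x\wedge y)$, a point of $[x\wedge y,x\vee y]$. Passing to the limit in the budget constraint, and using quasiconcavity, we obtain
$$\sum_{j\in I\cup J}\pi_j(w_j'-x_j)\le0\le\sum_{j\in I\cup J}u_j(x)(w_j'-x_j).$$
By (3.2.1), each product $(\pi_j-u_j(x))(w_j'-x_j)$ is positive unless $w_j'=x_j$. Hence $w'=x$. Now $w\le x$ and $u(w)\ge u(x)$ give $w=x$. So all demands lie in $U$ for small $t$, and they equal $x^t$.

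Both comparisons apply equally at $y$, with $u/\rho$ in place of $u$. For small $t$ we have $u(x^t)<u(y)$, so optimality of $x^t$ implies $T^t(x^t)<T^t(y)$. Between these two incomes, demand for good 1 falls by $t$. ■

**Theorem 10** *Suppose $u(c_1,\cdot)$ is quasiconcave for each $c_1$. The following are equivalent:*

*(a) $(M_1)$ holds;*

*(b) good 1 is normal under every convex tariff;*

*(c) there is no three-block tariff under which good 1 is somewhere inferior.*

**Proof.** Theorem 8 gives (a)⇒(b), the definitions give (b)⇒(c), and Lemma 9 gives (c)⇒(a). ■

The quasiconcavity hypothesis is weaker than the partial concavity of [12], and allows nonconvex preferences. Section 4.3 shows that it cannot be omitted here.

### 3.3 All Goods

When every good is required to be normal, the hypothesis can be omitted. Let $\mathrm{MP}_k$ denote the maximum principle restricted to pairs that differ in at most $k$ goods.

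**Lemma 11** *Suppose $\mathrm{MP}_k$ holds.*

*(i) If $I$ and $J$ are both nonempty and each has at most $k$ elements, then $\min_Jr_j\le\max_Ir_j$.*

*(ii) $u$ is quasiconcave on every section with at most $k+1$ free goods.*

**Proof.** (i) Let $z=x\wedge y$. By $\mathrm{MP}_k$, some $i\in I$ minimizes $r_l(z,x)$ over all goods $l$, and some $j\in J$ minimizes $r_l(z,y)$. Therefore
$$r_j(x,y)=\frac{r_j(z,y)}{r_j(z,x)}\le\frac{r_i(z,y)}{r_i(z,x)}=r_i(x,y).$$

(ii) Suppose $K=\{c\in Y:u(c)\ge v\}$ is not convex for such a section $Y$. The join of two distinct points of $K$ has utility above $v$, so Lemma 6 applies. By Proposition 5, there is a point $a$ for which (2.0.3), with $\Phi_j(c_j)=\frac12(c_j-a_j)^2$, has two solutions $x\ne y$.

If $I$ were empty, (2.0.4) would give $0\le x_j-a_j<y_j-a_j$ on $J$, making $y$ farther from $a$ than $x$. Thus $I\ne\emptyset$, and similarly $J\ne\emptyset$. Each set then has at most $k$ elements. Lemma 6 gives $\mu>0$ and
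$$\max_{j\in I}r_j<\lambda/\mu<\min_{j\in J}r_j,$$
contradicting (i). ■

**Theorem 12** *Under Assumption 1 alone, the following are equivalent:*

*(a) $u$ satisfies MP;*

*(b) every good is normal under every convex tariff;*

*(c) no good is somewhere inferior under a three-block tariff.*

*Each implies that $u$ is quasiconcave, and that the conclusion of Theorem 8 holds for every good.*

**Proof.** MP implies (2.0.2) for every $i$: directly when $I=\emptyset$, and by Lemma 11(i) otherwise. So Theorem 8 applies to each good, and (a)⇒(b)⇒(c).

Assume (c). If $u$ is quasiconcave on all sections with at most $k$ free goods, then $\mathrm{MP}_k$ holds. Otherwise, an ordered pair differing in at most $k$ goods would violate some $(M_i)$, and Lemma 9 would contradict (c). Lemma 11(ii) then gives quasiconcavity on all sections with at most $k+1$ free goods.

For $k=1$, quasiconcavity follows from monotonicity. Induction therefore yields both MP and quasiconcavity on $X$. ■

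### 3.4 A Lower Bound for One Good

Condition $(M_1)$ involves unordered pairs, while MP does not. We now show that the two differ in computational complexity as well. In this subsection, $X=[0,1]^n$ and
$$u(c)=q\cdot c-\tfrac12c\cdot Ac,\tag{3.4.1}$$
where the data are rational, $A$ is symmetric positive definite, and $\nabla u\gg0$ on $X$. Formula (3.4.1) also defines $u$ outside $X$. We write $A_R$ for the principal submatrix on $R$.

**Proposition 13** *The utility (3.4.1) violates MP if and only if there are a good $i$ and a point $\xi\in\mathbb R^n_+$ with*
$$\nabla u(\xi)\ge0,\qquad u_i(\xi)=0,\qquad\xi_i<1.\tag{3.4.2}$$
*Hence $n$ linear programs decide whether every good is normal under every convex tariff.*

**Proof.** Suppose $x\le y$ violates MP. After shrinking both bundles slightly, every coordinate of $x$ is below 1. Along the ray $x+\tau(y-x)$, the $j$th marginal utility is $u_j(x)[1+\tau(r_j-1)]$. Since $A$ is positive definite, some marginal utility eventually vanishes. The first to do so belongs to a good $i$ that minimizes $r_i$, and so $i\notin J$. The point reached satisfies (3.4.2).

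Conversely, assume (3.4.2). The set $J=\{j:\xi_j\ge1\}$ is nonempty, because $\xi\notin X$. Raise $\xi_i$ by a small $\eta>0$, and subtract $\eta A_J^{-1}A_{Ji}$ from $\xi_J$. At the new point $\xi'$ the marginal utilities on $J$ are unchanged, while
$$u_i(\xi')=-\eta\,(A_{ii}-A_{iJ}A_J^{-1}A_{Ji})<0.$$
Let $x$ equal $0$ on $J$ and $\xi'$ elsewhere, and put $y=x+\tau(\xi'-x)$ for small $\tau>0$. These are ordered points of $X$ that differ exactly on $J$. They satisfy $r_i<1-\tau\le r_j$ for all $j\in J$, so MP fails.

The $i$th linear program minimizes $\xi_i$ subject to $\xi\ge0$ and the first two conditions in (3.4.2). ■

For $R\subset\{2,\dots,n\}$, let $a_R=(A_{1j})_{j\in R}$ and define
$$\Delta_R(x)=u_1(x)-a_R\cdot A_R^{-1}\nabla_Ru(x),\qquad \Delta_\emptyset(x)=u_1(x).$$

**Lemma 14** *The utility (3.4.1) satisfies $(M_1)$ if and only if $\Delta_R\ge0$ on $X$ for every $R$.*

**Proof.** Write $p=\nabla u(x)$ and $w=y-x$, so that $r_j=1-(Aw)_j/p_j$.

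If $x,y$ violates $(M_1)$, there is a $\theta$ with $(Aw)_j<\theta p_j$ on $J$ and $(Aw)_j>\theta p_j$ on $I\cup\{1\}$. For $R=I\cup J$, it follows that
$$(A_R+D)w_R=\theta p_R$$
for a positive diagonal matrix $D$. Concavity and $u(y)>u(x)$ give $p\cdot w>0$. Taking the inner product with $w_R$ then gives $\theta>0$. Hence $p_1-a_R\cdot(A_R+D)^{-1}p_R<0$. By the Schur complement formula and expansion in the entries of $D$,
$$0>\det\begin{pmatrix}p_1&a_R^{\top}\\p_R&A_R+D\end{pmatrix}
=\sum_{R'\subset R}\Big(\prod_{j\in R\setminus R'}D_{jj}\Big)\det(A_{R'})\,\Delta_{R'}(x).$$
So some $\Delta_{R'}(x)$ is negative.

Conversely, let $\Delta_R(x)<0$, where by continuity we may take $x$ interior. Put $w_R=\theta(A_R+\eta\,\mathrm{Id})^{-1}p_R$, and $w=0$ off $R$. For small $\eta>0$ and then small $\theta>0$, the point $y=x+w$ lies in $X$, with $u(y)>u(x)$ and $r_1<1-\theta$. For $j\in R$ we have $r_j=1-\theta+\eta w_j/p_j$. This violates $(M_1)$. ■

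**Theorem 15** *For utilities of the form (3.4.1):*

*(a) deciding whether good 1 is normal under every convex tariff is coNP-complete;*

*(b) deciding whether good 1 is normal under every linear tariff is coNP-hard.*

*Both hardness statements hold on instances in which exactly one pair of goods has a negative cross partial derivative, and neither good in that pair is good 1.*

**Proof.** Each $\Delta_R$ is affine. By Theorem 10 and Lemma 14, a negative answer in (a) is certified by a set $R$ and a vertex of $X$. So that problem is in coNP.

Peeters [16] proved that the following problem is NP-complete. Given a bipartite graph with sides $L,M$ and an integer $k\ge1$, decide whether there are $P\subset L$ and $Q\subset M$ such that every pair in $P\times Q$ is an edge and $|P||Q|\ge k$. Call such a pair $(P,Q)$ a *large biclique*.

*Construction.* The goods are good 1, two goods $g,h$, and the vertices of the graph. Put
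$$N=|L|+|M|+2,\qquad\varepsilon=\frac1{100N^5},\qquad\delta=\frac{\varepsilon^4}{5N}.$$
Define two symmetric matrices on the goods other than 1, with all unspecified entries zero:

- $B_{lg}=1$ for $l\in L$, $\ B_{gh}=-1$, and $B_{hm}=1$ for $m\in M$;
- $C_{lm}=N^2$ when $(l,m)\in L\times M$ is not an edge.

With $W=\varepsilon B+\varepsilon^3C$, set
$$A=\delta\begin{pmatrix}4N&-\mathbf 1_M^{\top}\\-\mathbf 1_M&\mathrm{Id}-W\end{pmatrix}.$$
Let $q_1=(k-\frac12)\varepsilon^3$, let $q_l=1$ on $L$, and let $q_j=2\varepsilon^4$ for the remaining goods.

Write $\tau=\varepsilon N$. In operator norm, $\|\varepsilon B\|\le\tau$ and $\|\varepsilon^3C\|\le\tau^3$, so $\|W\|\le2\tau\le\frac12$. The Schur complement of $\mathrm{Id}-W$ in $A/\delta$ is at least $4N-2N>0$, so $A$ is positive definite. The absolute row sums of $A$ are at most $\varepsilon^4$, so $|u_j-q_j|\le\varepsilon^4$ and $\nabla u\gg0$ on $X$. The only negative cross partial derivative is $u_{gh}$. The data have polynomial size.

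*Evaluation of $\Delta_R$.* Fix $R$, and put $P=R\cap L$ and $Q=R\cap M$. The Neumann series gives
$$(\mathrm{Id}-W_R)^{-1}=\mathrm{Id}+\varepsilon B_R+\varepsilon^2B_R^2+\varepsilon^3(B_R^3+C_R)+Z,\qquad\|Z\|\le36\tau^4.$$
Here the square contributes at most $3\tau^4$ to $\|Z\|$, the cube at most $\tau^4$, and the higher powers together at most $32\tau^4$.

In the graph of $B$, no walk of length below three joins $L$ to $M$. The walks of length three are $l,g,h,m$, and each has weight $-1$. Therefore
$$\Psi(R):=-\mathbf 1_Q\cdot(B_R^3+C_R)\mathbf 1_P=\chi\,|P||Q|-N^2\,\#\{\text{non-edges in }P\times Q\},$$
where $\chi=1$ if $g,h\in R$, and $\chi=0$ otherwise.

Every entry of $\nabla_Ru(x)-\mathbf 1_P$ is at most $3\varepsilon^4$ in absolute value. It follows that, for all $x\in X$,
$$\big|\Delta_R(x)-\varepsilon^3\big(k-\tfrac12-\Psi(R)\big)\big|\le(36N^5+6N+1)\,\varepsilon^4<\tfrac12\varepsilon^3.$$
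Since $\Psi(R)$ is an integer, $\Delta_R<0$ throughout $X$ if $\Psi(R)\ge k$, and $\Delta_R>0$ throughout $X$ otherwise. Since $|P||Q|<N^2$, some $R$ has $\Psi(R)\ge k$ exactly when a large biclique exists.

*Conclusion.* If there is no large biclique, Lemma 14 and Theorem 8 show that good 1 is normal under every convex tariff.

Otherwise, choose $R$ with $\Delta_R<0$, and put $S=R\cup\{1\}$ and $x=\frac12\mathbf 1_S$. Take linear prices $\pi_j=u_j(x)$ on $S$ and $\pi_j=2u_j(x)$ elsewhere. Let $x(\theta)$ equal $x_S+\theta A_S^{-1}\pi_S$ on $S$ and zero elsewhere. For small $\theta\ge0$, it satisfies the Kuhn–Tucker conditions with multiplier $1-\theta$. It is thus the unique demand at income $\pi\cdot x(\theta)$, and this income is strictly increasing in $\theta$. But
$$\frac{dx_1(\theta)}{d\theta}=\frac{\Delta_R(x)}{A_{11}-a_R\cdot A_R^{-1}a_R}<0.$$
So good 1 is somewhere inferior under a linear tariff. This proves both hardness claims. ■

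Corner solutions are what make the problem hard: the set $R$ records which other goods are bought.

The same instances show that hardness also arises if supermodularity is kept and concavity is relaxed. For $\Lambda=\varepsilon^{-8}$, the utility $e^{\Lambda u}$ is supermodular and strictly quasiconcave, and has the same demand as $u$.

They also show that $(M_1)$ cannot be restricted to ordered pairs. When $x\le y$ and $x_1=y_1$, the inequalities $u_{1j}\ge0$ for $j\neq1$ give $r_1\ge1$, and concavity gives $\min_Jr_j\le1$. Thus every instance passes the ordered test, whether or not good 1 is normal.

## 4 Examples and Applications

### 4.1 Supermodularity and Partial Concavity

We first check that Theorem 8 covers the hypotheses of [12] on our commodity spaces.

**Proposition 16** *Under Assumption 1, if $u$ is supermodular and $u(c_1,\cdot)$ is concave for each $c_1$, then $(M_1)$ holds.*

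**Proof.** Let $x_1=y_1$ and $u(x)<u(y)$, and put $z=x\wedge y$. Concavity on the segment from $z$ to $y$ gives $j\in J$ with $u_j(y)\le u_j(z)$. Supermodularity gives $u_j(z)\le u_j(x)$, so $r_j\le1$. If $I\ne\emptyset$, the symmetric argument gives $i\in I$ with $r_i\ge1$. If $I=\emptyset$, supermodularity gives $r_1\ge1$. ■

A continuous, strictly increasing but nondifferentiable $u$ with these properties is handled by mollifying and adding a small multiple of $\sum_jc_j$. Lemma 7 passes to the uniform limit, because $E(t,\cdot)$ is continuous below $u(t,b_{-1})$. The rest of the proof of Theorem 8 uses no derivatives.

With $n\ge3$ goods, concavity in fewer than $n-1$ goods at a time does not suffice. On $\mathbb R^n_+$, the function
$$u(c)=c_1+\prod_{j\ge2}(1+c_j)^{1/(n-2)}$$
is supermodular, concave in any $n-2$ goods, and quasiconcave in $c_{-1}$. For $x=0$ and $y=(0,1,\dots,1)$ we have $r_1=1$ and $r_j=2^{1/(n-2)}$ for $j\ge2$. By Theorem 10, good 1 is somewhere inferior under a three-block tariff.

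### 4.2 Nested Utility

The maximum principle is preserved when concave aggregators are nested.

**Proposition 17** *Partition the goods into groups, and let $u=U(w^1,\dots,w^m)$, where $w^l$ depends only on group $l$. Suppose all these functions are $C^1$ with positive partial derivatives, each $w^l$ is concave and satisfies MP, and $U$ satisfies MP on the product of their ranges. Then $u$ satisfies MP.*

**Proof.** Let $x\le y$ with $x\ne y$. For $j$ in group $l$, write $r_j=\alpha_l\beta_j$, where $\alpha_l$ and $\beta_j$ are the corresponding ratios for $U$ and $w^l$. Take an unchanged good $i$, say in group $k$.

If group $k$ contains a changed good, MP for $w^k$ gives a changed $j$ in that group with $r_j\le r_i$. Otherwise $r_i=\alpha_k$. MP for $U$ then gives a changed group $l$ with $\alpha_l\le\alpha_k$, and concavity of $w^l$ gives a changed good $j$ in it with $\beta_j\le1$. Again $r_j\le r_i$. ■

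Linear functions satisfy MP, and MP is ordinal. Hence every utility tree built from concave CES aggregators of the quantities $1+c_j$ satisfies MP, whatever its depth and elasticities.

Such preferences can fail even Quah's ordinal condition (see the Appendix). Take
$$u(c)=(1+c_1+c_2)(1+c_3),\qquad x=(5,0,0),\qquad y=(0,6,1).$$
Then $u(x)=u(y/2)=6$, but $u(x+y/2)=13.5<14=u(y)$. So $u$ is not $\mathcal C_1$-quasisupermodular, and no increasing transformation of it meets the hypotheses of [12]. Nevertheless, all three goods are normal under every convex tariff.

### 4.3 One Normal Good without Quasiconcavity

Let $u(c)=(1+c_1+c_2)^2+c_3$ on $\mathbb R^3_+$. Condition $(M_1)$ fails when $y_2<x_2$ and $y_3$ is large, since then $r_1=r_2<1=r_3$.

Yet good 1 is normal under every convex tariff. The proof of Lemma 7 uses (2.0.2) only for pairs of cost minimizers with $x_1=y_1$ and $u(x)<u(y)$, under strictly convex schedules. Suppose such a pair had $y_2<x_2$. Then
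$$d=(1+x_1+x_2)^2-(1+x_1+y_2)^2$$
would lie in $(0,y_3-x_3)$. The bundles $(x_1,y_2,x_3+d)$ and $(x_1,x_2,y_3-d)$ would give the same two utilities at a strictly lower total cost, which is impossible. Thus $y_2\ge x_2$, and (2.0.2) holds because either $2\in J$ and $r_2=r_1$, or all ratios equal 1.

So the converse in Theorem 10 needs its quasiconcavity hypothesis. We do not characterize normality of a single good without it.

### 4.4 Nonadditive Tariffs

Quah's conditions also accommodate convex submodular cost functions. The maximum principle admits more preferences, but with three or more goods it leaves no such room on the side of the constraint. In an additive tariff, the relative marginal price of two goods does not depend on the quantity of a third. Among smooth convex costs, that property is indispensable.

**Proposition 18** *Let $T$ be a convex $C^2$ cost function with $T(0)=0$ and $\nabla T\gg0$. Suppose $\partial_k(\partial_iT/\partial_jT)\ne0$ at an interior point $x$, for distinct goods $i,j,k$. Then there is a smooth, strictly concave utility satisfying Assumption 1 and MP for which good $i$ or good $j$ is somewhere inferior under $T$.*

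**Proof.** Choose units so that $\nabla T(x)=\mathbf 1$. With $H=\nabla^2T(x)$ and $d=e_i-e_j$, the hypothesis reads $d\cdot He_k\ne0$. Put $\phi_K(t)=(1-e^{-Kt})/K$ and $z=c-x$, and define
$$u(c)=\phi_K\big(\phi_1(z_i)+\phi_1(z_j)\big)+\phi_1(z_k)+\sum_{l\ne i,j,k}\phi_{K+1}(z_l).$$
This function is strictly concave, and satisfies MP by Proposition 17. At $x$, its gradient is $\mathbf 1$ and its Hessian is $-(\mathrm{Id}+KG)$, where
$$G=(e_i+e_j)(e_i+e_j)^{\top}+\sum_{l\ne i,j,k}e_le_l^{\top}.$$
Thus $x$ is the demand at income $T(x)$. By the implicit function theorem, the income derivative of demand there is a positive multiple of $(\mathrm{Id}+H+KG)^{-1}\mathbf 1$.

As $K\to\infty$, this vector converges to the element $\xi=\alpha e_k+\beta d$ of $\ker G$ determined by
$$e_k\cdot(\mathrm{Id}+H)\xi=1,\qquad d\cdot(\mathrm{Id}+H)\xi=0.$$
Since $d\cdot He_k\ne0$, these equations exclude $\beta=0$. So for large $K$, one of the goods $i,j$ has a negative income derivative. ■

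## 5 APPENDIX: Order Terminology

We write $x\vee y$ and $x\wedge y$ for the componentwise maximum and minimum. A function $u$ is *supermodular* if $u(x\vee y)+u(x\wedge y)\ge u(x)+u(y)$ for all $x,y$.

A set $\tilde C\subset\mathbb R$ dominates $C\subset\mathbb R$ in the *strong set order* if $\min(t,\tilde t)\in C$ and $\max(t,\tilde t)\in\tilde C$ whenever $t\in C$ and $\tilde t\in\tilde C$. A correspondence is *ascending* if its value at a higher argument dominates its value at a lower one (see Topkis [18]).

Following Quah [17], $u$ is *$\mathcal C_1$-quasisupermodular* if, whenever $x_1>y_1$, $\lambda\in[0,1]$ and $w=x\vee y-x$,
$$u(x)\ge(>)\ u(x\wedge y+\lambda w)\quad\Longrightarrow\quad u(x\vee y-\lambda w)\ge(>)\ u(y).$$
This property is ordinal, and follows from supermodularity together with concavity in $c_{-1}$.
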